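\documentclass{amsart}
\usepackage{amssymb,amsthm,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\Prob}{\mathbf P}
\newcommand{\SCS}{\mathrm{SCS}}
\newcommand{\lecx}{\prec_{\mathrm{cx}}}
\newcommand{\ahead}{\trianglelefteq}

\begin{document}
\title{Pathwise and stochastic comparisons of semi-cyclic queues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the semi-cyclic system $\SCS(S,k)$, each customer joins the least loaded of $S$ servers, excluding those chosen by the previous $k$ customers. We ask when one such system is better than another, both being started empty or in their minimal stationary regimes. We show that $\SCS(S,k)$ has smaller waiting times and total workloads than $\SCS(S',k')$ on every input if and only if $S-k\ge S'-k'$ and $k'+1$ divides $k+1$. For i.i.d.\ service times with a log-concave density, independent of the arrivals, we obtain a comparison in distribution as soon as $S-k\ge S'-k'$ and $S\ge S'$, and these conditions are necessary for exponential service. Under the same assumptions the semi-cyclic policy is optimal among all non-anticipative policies obeying its exclusion rule. Unlike the classical optimality of First Come, First Served, this stochastic optimality can fail without log-concavity, even for a service law with increasing failure rate.
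\end{abstract}
\maketitle

\section{Introduction}

Consider $S$ identical servers, each with its own line, and suppose that a server which has just received a customer may not receive any of the next $k$. The number $k$ is called the \emph{turn-over}. The \emph{semi-cyclic} policy of Scheller-Wolf \cite{SW} sends each customer to the least loaded of the $S-k$ available servers. We denote this system by $\SCS(S,k)$. For $k=0$ it is Join the Shortest Workload (JSW), that is, the First Come, First Served (FCFS) queue with $S$ servers. For $k=S-1$ it is the cyclic system.

The two extreme cases have been compared for a long time. For i.i.d.\ service times of any law, FCFS is optimal in several distributional senses among non-anticipative policies, and in particular it is better than the cyclic policy. See Foss \cite{Foss}, Wolff \cite{Wolff}, Daley \cite{Daley}, Liu and Towsley \cite{LT}, and Foss and Chernova \cite{FC}. These results do not rank two systems that both have a turn-over.

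Moyal \cite{Moyal} compares semi-cyclic systems on a common input. He proves that adding servers, with $k$ fixed, reduces the waiting times, and that for $k=0$ it reduces the total workload. He also gives examples in which the natural orderings of workload vectors are lost when the turn-overs differ. This leads to the following question, which we have not found in the literature. \emph{For which values of $(S,k)$ and $(S',k')$ is the first semi-cyclic system better than the second?}

On sample paths the answer is arithmetic: the first system must have at least as many available servers, and $k'+1$ must divide $k+1$ (Theorem \ref{thm:path}). In distribution, for i.i.d.\ service times with a log-concave density and arbitrary independent arrivals, divisibility can be replaced by $S\ge S'$ (Theorem \ref{thm:opt}). The second system may then use any non-anticipative policy with turn-over $k'$. For these service laws, the optimality of FCFS is thus the case $k=0$ of a theorem valid for every $k$, and performance is monotone all the way from FCFS to the cyclic policy.

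The classical interchange argument does not give this result, because exchanging two assignments also exchanges the moments at which the two servers become available again. In fact the result is false for general service laws, and among laws with a density, our coupling statement characterizes the log-concave ones. The proof uses an ordering that records the positions of the workloads as well as their values. This ordering is a real-valued version of the Bruhat order \cite{BB}. We combine it with the likelihood ratio interchange inequality of \cite{BS,SY}, see also \cite{HPS}. Likelihood ratio assumptions have served in other scheduling and routing problems, for instance in \cite{LT,KST}.

The model is introduced in Section \ref{sec:model}. Section \ref{sec:main} contains the main results, the counter examples and a discussion of \cite{Moyal}. The two theorems are proved in Section \ref{sec:proofs} and carried to the steady state in Section \ref{sec:steady}. Section \ref{sec:general} gives a partial result for general service laws.

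\section{The model}\label{sec:model}

\subsection{Preliminary}

We write $a\wedge b$ and $a\vee b$ for the minimum and the maximum, and $a^+=a\vee0$. On vectors, these operations and the relation $\le$ act coordinate-wise. The concatenation of $x$ and $y$ is $(x,y)$, and $x^{[j]}$ is $x$ with its $j$-th coordinate deleted. For a vector or a sequence $x$, and $t\in\R$, set
\[
C_x(n,t)=\#\{i:\ 1\le i\le n,\ x(i)>t\}.
\]
We denote by $M_r(\cdot)$ the $r$-th largest term of a family, counted with multiplicity, with $M_0=+\infty$. For random variables in $[0,\infty]$, $Y\le_{\rm st}Z$ means that $\Prob(Y>a)\le\Prob(Z>a)$ for all $a\ge0$, and $Y\le_{\rm icx}Z$ means that $\E(Y-a)^+\le\E(Z-a)^+$ for all $a\ge0$.

\subsection{Systems of parallel queues}

An \emph{input} consists of arrival times $0\le T_1\le T_2\le\cdots$ and service times $\sigma_n\ge0$. Each customer is assigned on arrival to one of $S$ servers, which serves its line in order of arrival, at unit speed and without idling. Except in Section \ref{sec:steady}, all systems start empty.

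Customer $n$ begins service at time $B_n$, departs at $D_n=B_n+\sigma_n$, and waits $w_n=B_n-T_n$. We set $D_i=0$ for $i\le0$. The \emph{workload profile} $W_n\in\R_+^S$ lists the work found by customer $n$ at each server, and the \emph{total workload} $\mathbf W_n$ is the sum of its coordinates.

Let $0\le k\le S-1$. A policy \emph{has turn-over $k$} if it sends any $k+1$ consecutive customers to distinct servers. It then has every smaller turn-over as well. Throughout we write
\[
m=k+1,\qquad r=S-k-1,
\]
so that $S=m+r$. Primes refer to a second system, with parameters $S',k'$.

When the service times are i.i.d., a policy is called \emph{non-anticipative} if the server of customer $n$ is a function of $\sigma_1,\dots,\sigma_{n-1}$, of the arrival sequence $T$ and of an auxiliary random element $U$, where $(T,U)$ is independent of the service times.

\subsubsection*{Recursive representation}
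Under a policy with turn-over $k$, let $X_n\in\R_+^S$ list the times at which the servers finish with customers $1,\dots,n$, with $0$ for an unused server. We put $D_{n-k+1},\dots,D_n$ in the last $k$ positions, and call the first $r+1$ positions \emph{available}. Then $X_0=0$, and assigning customer $n+1$ amounts to choosing $j\le r+1$ and setting
\begin{equation}\label{eq:step}
B_{n+1}=X_n(j)\vee T_{n+1},\qquad X_{n+1}=\bigl(X_n^{[j]},D_{n+1}\bigr).
\end{equation}
Placing $k$ unused servers in the initial turn-over changes nothing, since the first $m$ customers go to unused servers in any case. We have $W_{n+1}=(X_n-T_{n+1})^+$.

The semi-cyclic policy chooses a smallest available coordinate. Neither the order of the available coordinates nor the way ties are broken affects $B$ and $D$. Under this policy, the coordinates available to customer $n$ are $D_{n-m}$ and the $r$ largest of the $D_i$, $i<n-m$. Indeed, this is true for $n=1$. Removing the smallest of these values leaves the $r$ largest of the $D_i$, $i\le n-m$, and $D_{n+1-m}$ then becomes available. Hence $\SCS(S,k)$ is described by
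\begin{equation}\label{eq:scs}
B_n=T_n\vee\Bigl(D_{n-m}\wedge M_r(D_i:\ i<n-m)\Bigr),\qquad n\ge1.
\end{equation}

\section{Main results}\label{sec:main}

\begin{definition}
\begin{itemize}
\item[(i)] For non-negative vectors $x,y$, possibly of different lengths, we write $x\lecx y$ if $\sum_i(x(i)-t)^+\le\sum_i(y(i)-t)^+$ for all $t\ge0$.
\item[(ii)] For two vectors of the same length, or two sequences, we write $x\ahead y$ if $C_x(n,t)\le C_y(n,t)$ for all $n$ and all $t\in\R$.
\end{itemize}
\end{definition}

After padding with zeros, $\lecx$ is the weak majorization used in \cite{Moyal}. It implies that the sums are ordered. The relation $D\ahead D'$ says that, for every $n$ and at every time, at least as many of the first $n$ customers have left the first system as the second.

\begin{theorem}[Pathwise comparison]\label{thm:path}
Let $\SCS(S,k)$ and $\SCS(S',k')$ start empty and receive the same input. The following are equivalent:
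\begin{itemize}
\item[(a)] $k'+1$ divides $k+1$, and $S-k\ge S'-k'$;
\item[(b)] $w_n\le w'_n$ for every input and every $n$;
\item[(c)] $W_n\lecx W'_n$ for every input and every $n$;
\item[(d)] $\mathbf W_n\le\mathbf W'_n$ for every input and every $n$.
\end{itemize}
\end{theorem}

For example, $\SCS(6,3)$ is pathwise better than $\SCS(4,1)$, whereas $\SCS(S,2)$ is not, however large $S$ may be.

\begin{theorem}[Stochastic comparison and optimality]\label{thm:opt}
Let the service times be i.i.d.\ with a log-concave density, and independent of the arrival sequence, whose law is arbitrary. Assume that
\begin{equation}\label{eq:cond}
S\ge S'\qquad\text{and}\qquad S-k\ge S'-k'.
\end{equation}
Compare $\SCS(S,k)$ with a system of $S'$ servers under any non-anticipative policy with turn-over $k'$, both starting empty.
\begin{itemize}
\item[(i)] There is a coupling, with common arrival times, under which $B\ahead B'$ and $D\ahead D'$ almost surely.
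\item[(ii)] For each $n$ there is a coupling under which $W_n\lecx W'_n$ almost surely. In particular $\mathbf W_n\le_{\rm st}\mathbf W'_n$.
\end{itemize}
\end{theorem}

The assumption covers exponential and uniform laws, and gamma and Weibull laws of shape at least one.

Let $A(t)$ be the number of arrivals up to time $t$. The number of customers present at $t$ is $C_D(A(t),t)$, so under the coupling (i) it is at no time larger in the first system than in the second. Moreover, for $a\ge0$,
\begin{equation}\label{eq:stoploss}
\sum_{i=1}^n(w_i-a)^+=\int_0^\infty C_B\bigl(n\wedge A(t-a),t\bigr)\,dt.
\end{equation}
Thus $\sum_{i\le n}f(w_i)\le\sum_{i\le n}f(w'_i)$ under the same coupling, simultaneously for all $n$ and all non-decreasing convex $f$.

Taking $(S',k')=(S,k)$ shows that the semi-cyclic policy is optimal for its turn-over. Taking $(S',k')=(S,k+1)$ shows that a longer turn-over never helps. Taking $(S',k')=(S-1,k-1)$ shows that an extra server does no harm, even if the turn-over grows with it.

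\subsection{Counter examples}\label{subsec:counter}

\subsubsection{An increasing failure rate is not enough}\label{subsub:ifr}
We exhibit a case in which the cyclic system $\SCS(3,2)$ is more likely to be empty than $\SCS(3,1)$. Neither the total workloads nor the numbers of customers are then ordered as in Theorem \ref{thm:opt}.

Let a service be \emph{long}, equal to $3$, with probability $1-\varepsilon$, and otherwise \emph{short}, uniform on $[1,3)$. The survival function is log-concave, so this law has an increasing failure rate. Nine customers arrive at time $0$ and the tenth at time $11/2$. Let each server draw its service times from its own i.i.d.\ list, which does not change the law of either system, and let customers $1,2,3$ go to servers $1,2,3$.

Let $G$ be the event that in each list the first three entries contain exactly one long service and have sum at most $11/2$. Then $\Prob(G)=27\cdot32^{-3}\varepsilon^6(1-\varepsilon)^3$. On $G$, customer $10$ finds the cyclic system empty.

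Suppose that customer $10$ finds $\SCS(3,1)$ empty. Each server has then performed at most one long service. Either at least seven of the nine services are short, which has probability $O(\varepsilon^7)$, or each server has performed one long service. In the second case each has performed at most two short ones, hence exactly two, and $G$ occurs.

Now consider the part of $G$, of probability $\Prob(G)/27$, on which the long service comes third in lists $1$ and $2$, and first in list $3$. There $\SCS(3,1)$ sends customers $4,\dots,7$ alternately to the first two servers, and customer $8$ to server $3$. Customer $9$ must go to server $1$ or $2$, and leaves no earlier than time $6$. So $\SCS(3,1)$ is found empty with probability at most $\frac{26}{27}\Prob(G)+O(\varepsilon^7)$, which is less than $\Prob(G)$ for small $\varepsilon$.

\subsubsection{Log-concavity is necessary}

\begin{proposition}\label{pro:nec}
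Let the service times be i.i.d.\ with a density $g$. If conclusion \textup{(i)} of Theorem \ref{thm:opt} holds for $S=S'=3$ and $k=k'=1$, for all arrival sequences and all non-anticipative policies with turn-over $1$, then $g$ is almost everywhere equal to a log-concave function.
\end{proposition}

\begin{proof}
Let five customers arrive at time $0$. On $\{\sigma_1<\sigma_2<\sigma_3\}$ the semi-cyclic policy sends customers $4,5$ to the servers of customers $1,2$, in this order. Let the second policy exchange these two assignments on this event, and be semi-cyclic otherwise.

For $n\in\{1,2,3,5\}$, $C_D(n,t)$ and $C_{D'}(n,t)$ have the same mean, so they coincide under the coupling. Hence $D_i=D'_i$ for $i\le3$, and $\{D_4,D_5\}=\{D'_4,D'_5\}$. The inequality for $n=4$ gives $D_4\le D'_4$. The first five departure times of the two systems therefore agree whenever $D'_4<D'_5$. Comparing their densities, we get for almost all $a<b<c$ and $u<v$,
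\[
g(a)g(b)g(c)\,g(u-b)g(v-a)\le g(a)g(b)g(c)\,g(u-a)g(v-b).
\]
Since $\Prob(\sigma_1<\sigma_2<\sigma_3<\sigma_1+\eta)>0$ for all $\eta>0$, there are arbitrarily small $\delta>0$ such that $g(u-\delta)g(v)\le g(u)g(v-\delta)$ for almost all $u<v$.

For such a $\delta$, let $p_i=\int_{i\delta}^{(i+1)\delta}g$. Integration gives $p_{i-1}p_j\le p_ip_{j-1}$ for $i<j$, so $(p_i)$ is log-concave without internal zeros. Interpolating linearly the values $\log(p_i/\delta)$ at the points $i\delta$, and exponentiating, yields a log-concave function $g_\delta$. Its $L^1$ distance to the histogram of $g$ with step $\delta$ is at most $\sum_i|p_{i+1}-p_i|\le2\max_ip_i$. Hence $g_\delta\to g$ in $L^1$, and almost everywhere along a subsequence. A lower limit of log-concave functions is log-concave.
\end{proof}

\subsection{About the comparison results in \cite{Moyal}}

For $k=k'\le S'-2$, assertion (b) of Theorem \ref{thm:path} follows from \cite[Theorem 1]{Moyal}. For $k=k'=0$, assertions (c) and (d) follow from \cite[Theorem 2]{Moyal} and its proof. When $k>0$, Moyal shows that an inequality between total workloads may be reversed in one step, and singles out JSW for this reason. His examples start from chosen pairs of non-empty profiles. By Theorem \ref{thm:path}, when $k=k'$ such a reversal never occurs between systems that start empty and receive a common input. From the empty state, and also in the minimal stationary regime, adding servers reduces the total workload pathwise for \emph{every} fixed turn-over.

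\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:path}}

Condition (a) says that $m'$ divides $m$ and $r\ge r'$.

\smallskip
(a)$\Rightarrow$(b). Let $P_n=M_{r'}(D'_i:\ i<n-m')$, which is non-decreasing in $n$. By \eqref{eq:scs} we have $B'_n\ge D'_{n-m'}\wedge P_n$ for $n\ge1$, and $D'_n\ge D'_{n-m'}\wedge P_n$ for all $n\in\mathbb Z$. Applying these inequalities $m/m'$ times in all, we obtain
\[
B'_n\ge D'_{n-m}\wedge P_{n-m+m'}\ge D'_{n-m}\wedge M_r(D'_i:\ i<n-m).
\]
Also $B'_n\ge T_n$. So if $D_i\le D'_i$ for all $i<n$, then $B_n\le B'_n$ by \eqref{eq:scs}, and $D_n\le D'_n$. We conclude by induction.

\smallskip
(b)$\Rightarrow$(c)$\Rightarrow$(d). For $t\ge0$,
\[
\sum_j\bigl(W_n(j)-t\bigr)^+=\sum_{i=1}^{n-1}\sigma_i\wedge(D_i-T_n-t)^+,
\]
as both sides equal the work of customers $1,\dots,n-1$ that remains at time $T_n+t$. The right side is non-decreasing in the $D_i$. This gives (c), and $t=0$ gives (d).

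\smallskip
(d)$\Rightarrow$(b). Suppose that $B_n>B'_n$ for some input. These two times do not depend on $\sigma_n$ or on later customers. Take $T_{n+1}=\sigma_n=t$, where $t$ exceeds $B_n$ and all $D_i,D'_i$ with $i<n$. Then $\mathbf W_{n+1}=B_n>B'_n=\mathbf W'_{n+1}$.

\smallskip
(b)$\Rightarrow$(a). Let all customers arrive at time $0$.

If $r<r'$, take $\sigma_i=1$ for $i\le r+1$ and $\sigma_i=0$ afterwards. Then $B_{S+1}\ge1$ by \eqref{eq:scs}. In the second system, $B'_n>0$ would require $r'+1\ge r+2$ earlier customers with positive departure times. By induction, $B'_n=0$ for all $n$.

If $m'$ does not divide $m$, take $\sigma_i=0$ when $m'$ divides $i$, and $\sigma_i=1$ otherwise. As $B'_n\le D'_{n-m'}$, we have $B'_n=0$ for every multiple $n$ of $m'$. For a large such $n$, both $D_{n-m}$ and $M_r(D_i:\ i<n-m)$ are at least $1$, so $B_n\ge1$. \qed

\smallskip
Since \eqref{eq:scs} is continuous in the input, these strict inequalities survive small perturbations. The theorem thus remains true if service and inter-arrival times are required to be positive.

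\subsection{Proof of Theorem \ref{thm:opt}}

We show that the expected cost of the semi-cyclic policy is a $\ahead$-non-decreasing function of the state. The induction advances by $m$ customers at a time, because the assignments within such a block do not depend on the service times of the block.

We begin with the properties of $\ahead$. It is clearly preserved by concatenation and by restriction to an initial segment. A \emph{lowering} decreases one coordinate of a vector. A \emph{reordering} exchanges two coordinates $y(i)>y(j)$ with $i<j$. The next lemma is a version of the tableau criterion for the Bruhat order (see \cite[Chapter 2]{BB}), which we prove for completeness.

\begin{lemma}\label{lem:moves}
For $x,y\in\R_+^q$, we have $x\ahead y$ if and only if $x$ is obtained from $y$ by finitely many lowerings and reorderings within $\R_+^q$.
\end{lemma}

\begin{proof}
Neither move increases any count. Conversely, let $x\ahead y$, so that $x(1)\le y(1)$. In case of equality, delete the first coordinates and use induction on $q$.

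Otherwise, let $j$ be the first index such that $x(1)\le y(j)<y(1)$, and exchange $y(1)$ with $y(j)$. If there is no such index, put $j=q+1$ and lower $y(1)$ to $x(1)$. This can change $C_y(n,t)$ only if $1\le n<j$ and $x(1)\le t<y(1)$, and by at most one. For such $n,t$, none of $y(1),\dots,y(n)$ lies in $[x(1),y(1))$, so before the move
\[
C_y(n,t)=\#\{i\le n: y(i)\ge x(1)\}\ge\#\{i\le n: x(i)\ge x(1)\}\ge C_x(n,t)+1.
\]
Hence $x\ahead y$ still holds after the move. The first coordinate of $y$ has strictly decreased within a finite set of values, so it reaches $x(1)$ after finitely many moves.
\end{proof}

Start the semi-cyclic policy from a state $x\in\R_+^S$. For $i\le m$, the $i$-th customer takes the smallest of $x(1),\dots,x(r+i)$ not yet taken. Let $\rho x$ be the list of these $m$ values, in the order in which they are taken, followed by the other $r$ coordinates of $x$ in increasing order.

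\begin{lemma}\label{lem:maps}
The map $\rho$ preserves $\ahead$. So does the map $y\mapsto y\vee\theta$ on $\R_+^q$, for any vector $\theta$ such that $\theta(1)\le\dots\le\theta(q)$.
\end{lemma}

\begin{proof}
By induction on $i\le m$, the first $i$ customers leave untouched the $r$ largest of $x(1),\dots,x(r+i)$. Therefore
\[
C_{\rho x}(i,t)=
\begin{cases}
\bigl(C_x(r+i,t)-r\bigr)^+,& i\le m,\\
\bigl(C_x(S,t)-(S-i)\bigr)^+,& i>m.
\end{cases}
\]
For the second map, $C_{y\vee\theta}(i,t)=C_y(i\wedge a,t)+(i-a)^+$, where $a=\#\{j:\theta(j)\le t\}$.
\end{proof}

Log-concavity is used only in the following classical inequality \cite{BS,SY}.

\begin{lemma}\label{lem:lr}
Let $\sigma,\tilde\sigma$ be independent with a log-concave density $g$, and let $\alpha<\beta$. If $f$ is bounded and Borel, and $f(u,v)\le f(v,u)$ whenever $u<v$, then
\[
\E f(\alpha+\sigma,\beta+\tilde\sigma)\le\E f(\beta+\sigma,\alpha+\tilde\sigma).
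\]
\end{lemma}

\begin{proof}
The right side minus the left side equals
\[
\iint_{u<v}\bigl[f(v,u)-f(u,v)\bigr]\bigl[g(u-\alpha)g(v-\beta)-g(u-\beta)g(v-\alpha)\bigr]\,du\,dv.
\]
The points $u-\alpha$ and $v-\beta$ lie between $u-\beta$ and $v-\alpha$, and the two pairs have the same sum. So the second bracket is non-negative.
\end{proof}

Until the last step of the proof, fix deterministic arrival times and a horizon $N$. Fix also a bounded Borel cost $\Phi(b,e,W)$ on $\R_+^N\times\R_+^N\times\R_+^S$, non-decreasing in $b$ and in $e$ for $\ahead$, and in $W$ for $\lecx$. In particular $\Phi$ is symmetric in the coordinates of $W$. The cost of a policy is
\[
\Phi\bigl((B_i)_{i\le N},(D_i)_{i\le N},W_{N+1}\bigr).
\]

For arbitrary $b,e\in\R_+^n$ and $x\in\R_+^S$, let $V_n(b,e,x)$ be the expected cost when the first $n$ beginning and departure times are $b$ and $e$, the state is $X_n=x$, and the semi-cyclic policy is used from then on. Thus $V_N(b,e,x)=\Phi(b,e,(x-T_{N+1})^+)$. For $n<N$ and $j\le r+1$, set
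\[
Q_n(b,e,x;j)=\E\,V_{n+1}\bigl((b,z),(e,z+\sigma_{n+1}),(x^{[j]},z+\sigma_{n+1})\bigr),
\quad z=x(j)\vee T_{n+1}.
\]
Then $V_n(b,e,x)=Q_n(b,e,x;j)$ when $x(j)$ is a smallest available coordinate. We say that $V_n$ is \emph{monotone} if it is $\ahead$-non-decreasing in each of its three arguments.

Let $1\le\ell\le S\wedge(N-n)$ and $s=(\sigma_{n+1},\dots,\sigma_{n+\ell})$. With $b,e$ fixed, define for $y,z\in\R_+^\ell$ and $u\in\R_+^{S-\ell}$,
\begin{align*}
K_\ell(z,u)&=\E\,V_{n+\ell}\bigl((b,z),(e,z+s),(u,z+s)\bigr),\\
J_\ell(y,u)&=K_\ell\bigl(y\vee(T_{n+1},\dots,T_{n+\ell}),u\bigr).
\end{align*}
By \eqref{eq:step}, $J_\ell(y,u)$ is the expected cost of sending the next $\ell$ customers to distinct servers with coordinates $y(1),\dots,y(\ell)$, and then using the semi-cyclic policy. Here $u$ lists the untouched coordinates in their original order.

\begin{lemma}\label{lem:block}
Suppose that $V_{n+\ell}$ is monotone. Then $J_\ell(y,u)\le J_\ell(y',u')$ in each of the following cases:
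\begin{itemize}
\item[(i)] $y\ahead y'$ and $u\le u'$;
\item[(ii)] $n+\ell=N$ and $(y,u)\ahead(y',u')$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) By Lemmas \ref{lem:moves} and \ref{lem:maps}, it suffices to show that $K_\ell(z,u)$ does not increase under a lowering of $(z,u)$ or a reordering of $z$. For a lowering this holds for each value of $s$.

Let $\tilde z$ be obtained by exchanging $z(i)=\beta>z(j)=\alpha$, where $i<j$. Replacing $z$ by $\tilde z$ in the first argument of $V_{n+\ell}$ does not increase it. After this replacement, condition on the coordinates of $s$ other than $i$ and $j$, and view the integrand as a function $f$ of the coordinates $i$ and $j$ of $z+s$. Monotonicity in the last two arguments shows that $f$ satisfies the assumption of Lemma \ref{lem:lr}. Hence $K_\ell(\tilde z,u)\le K_\ell(z,u)$.

(ii) Here $K_\ell(z,u)$ is unchanged if each $u(j)$ is replaced by $u(j)\vee T_N$. Apply Lemma \ref{lem:maps} with $\theta=(T_{n+1},\dots,T_N,T_N,\dots,T_N)$. It remains to show that $K_\ell$ does not increase under any move on $(z,u)$.

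Lowerings and reorderings within $z$ were treated in (i). Reorderings within $u$ have no effect. Finally, exchange $z(i)=\beta$ with $u(j)=\alpha<\beta$. The first two arguments of $V_N$ are lowered. In the third, the pair $(\beta+s(i),\alpha)$ is replaced by $(\alpha+s(i),\beta)$, and
\[
\varphi(\alpha+s(i))+\varphi(\beta)\le\varphi(\beta+s(i))+\varphi(\alpha)
\]
for each convex function $\varphi=(\cdot-T_{N+1}-t)^+$. So the final profile decreases for $\lecx$.
\end{proof}

\begin{proposition}\label{pro:mono}
For every $n\le N$, $V_n$ is monotone.
\end{proposition}

\begin{proof}
Monotonicity in $b$ and $e$ is clear, as they do not affect the future evolution. For $x$ we use backward induction. The case $n=N$ holds because $x\ahead x'$ implies that the increasing rearrangements of $x$ and $x'$ are ordered coordinate-wise.

Let $n<N$ and $\ell=m\wedge(N-n)$, and write $\rho x=(y,u)$ with $y$ of length $\ell$. Then $V_n(b,e,x)=J_\ell(y,u)$. Indeed, the order of $u$ is immaterial: either the horizon is reached, or $\ell=m$ and all coordinates of $u$ are available after the block.

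If $x\ahead x'$, then $(y,u)\ahead(y',u')$ by Lemma \ref{lem:maps}. When $n+\ell=N$ we apply Lemma \ref{lem:block}(ii). Otherwise $u$ and $u'$ list the $r$ largest coordinates of $x$ and $x'$ in increasing order. Then $u\le u'$, and Lemma \ref{lem:block}(i) applies.
\end{proof}

\begin{proposition}\label{pro:greedy}
For all $n<N$, all $b,e,x$ and all $j\le r+1$, we have $Q_n(b,e,x;j)\ge V_n(b,e,x)$.
\end{proposition}

\begin{proof}
Assume the result at all stages after $n$, which is no assumption if $n=N-1$. Let $\alpha$ be a smallest available coordinate and let $\beta=x(j)$. We may suppose that $\beta>\alpha$, so $r\ge1$. Send customer $n+1$ to $\beta$, and then use the semi-cyclic policy, breaking ties in favour of the server carrying $\alpha$.

Until that server is used, each further customer takes the coordinate that has just become available if it is less than $\alpha$, and takes $\alpha$ otherwise. For customer $n+i$ with $2\le i\le m$, the new coordinate is $x(r+i)$. For customer $n+m+1$ it is $D_{n+1}\ge\beta>\alpha$. Disregarding the horizon, $\alpha$ is therefore taken by customer $n+h$, where $2\le h\le m+1\le S$ and $h$ depends only on $x$ and $j$. The successive coordinates taken are
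\[
\beta,\ x(r+2),\ \dots,\ x(r+h-1),\ \alpha.
\]
Let $\ell=h\wedge(N-n)$. Let $y$ consist of the first $\ell$ terms of this list, and $u$ of the untouched coordinates. Then $Q_n(b,e,x;j)=J_\ell(y,u)$.

Exchange $\alpha$ and $\beta$ in $(y,u)$, and call the result $(\tilde y,\tilde u)$. This is a reordering. Either it takes place within $y$, or $n+\ell=N$. By Proposition \ref{pro:mono} and Lemma \ref{lem:block},
\[
J_\ell(y,u)\ge J_\ell(\tilde y,\tilde u).
\]
The assignments $\tilde y$ respect the turn-over, because $\beta$ stays available until it is used. The first of them is the semi-cyclic choice. Applying the induction hypothesis to the other $\ell-1$ gives $J_\ell(\tilde y,\tilde u)\ge V_n(b,e,x)$.
\end{proof}

We now vary the number of servers. For $0\le p<q\le S$, let $V_n^{q,p}$ be the function $V_n$ of $\SCS(q,p)$, with profiles padded by zeros to length $S$. The two preceding propositions apply to each of these functions.

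\begin{proposition}\label{pro:extra}
For $0\le p<q<S$ and $x\in\R_+^q$,
\[
V_n^{q+1,p+1}\bigl(b,e,(x,0)\bigr)\le V_n^{q,p}(b,e,x).
\]
\end{proposition}

\begin{proof}
There is equality for $n=N$. For $n<N$ the two systems have the same available coordinates, so they may choose the same $j$ and produce the same $B_{n+1}$ and $D_{n+1}$. The new state of the larger system satisfies
\[
(x^{[j]},0,D_{n+1})\ahead(x^{[j]},D_{n+1},0).
\]
The right side is the new state of the smaller system followed by $0$. We conclude by Proposition \ref{pro:mono} and backward induction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:opt}]
Let $v(q,p)$ be the expected cost of $\SCS(q,p)$ started empty. By Proposition \ref{pro:greedy}, $V_n^{q,p}$ evaluated along any non-anticipative policy with $q$ servers and turn-over $p$ is a submartingale. The expected cost of such a policy is therefore at least $v(q,p)$.

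Let $v'$ be the expected cost of the second system, and put $k''=k'+S-S'$. By \eqref{eq:cond} we have $k''\ge k$, so $\SCS(S,k'')$ has turn-over $k$. Using Proposition \ref{pro:extra} $S-S'$ times for the middle inequality, we get
\[
v(S,k)\le v(S,k'')\le v(S',k')\le v'.
\]
By conditioning, $v(S,k)\le v'$ remains true for random arrivals, and for costs that also depend measurably on $T_1,\dots,T_{N+1}$.

We use Strassen's theorem in the following form \cite[Theorem 1]{KKO}: on a Polish space with a closed partial order, if $\int f\,d\mu\le\int f\,d\nu$ for all bounded Borel non-decreasing $f$, then $\mu$ and $\nu$ have a coupling that is almost surely ordered. Apply it to
\[
\bigl((T_i)_{i\le N+1},\,(B_i)_{i\le N},\,(D_i)_{i\le N},\,W_{N+1}\bigr),
\]
with the profile padded and sorted. The four components are ordered by equality, $\ahead$, $\ahead$ and $\lecx$ respectively. This proves (ii), and it proves (i) for the first $N$ customers.

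For each $N$, extend this coupling to the whole sequences $(T,B,D)$ and $(T',B',D')$ by their conditional laws. The resulting laws have fixed marginals, so they are tight. For each $n$, the ordering of the first $n$ customers is a closed condition that holds under all these laws with $N\ge n$. Any weak limit point therefore satisfies (i).
\end{proof}

\section{At equilibrium}\label{sec:steady}

Let $(\sigma_n,T_{n+1}-T_n)_{n\in\mathbb Z}$ be stationary and ergodic. Following Loynes \cite{Loynes}, start $\SCS(S,k)$ empty just before customer $-j$. Then \eqref{eq:scs} holds with $D_i=-\infty$ for $i<-j$, and shows that every $B_n$ and $D_n$ is non-decreasing in $j$. So is the total workload found by customer $0$, since the state it finds consists of $D_{-m},\dots,D_{-1}$ and the $r$ largest of the earlier departure times.

Let $w_\infty$ and $\mathbf W_\infty$ be the limits, as $j\to\infty$, of the waiting time of customer $0$ and of the total workload it finds. They describe the minimal stationary regime, and we allow them to be infinite. By stationarity, the laws of $w_n$ and $\mathbf W_n$ in the system started empty increase stochastically to those of $w_\infty$ and $\mathbf W_\infty$.

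\begin{theorem}\label{thm:steady}
Consider $\SCS(S,k)$ and $\SCS(S',k')$.
\begin{itemize}
\item[(i)] We have $w_\infty\le w'_\infty$ almost surely for every stationary ergodic input if and only if $k'+1$ divides $k+1$ and $S-k\ge S'-k'$. The same equivalence holds for $\mathbf W_\infty\le\mathbf W'_\infty$.
\item[(ii)] If \eqref{eq:cond} holds, and the service times are i.i.d.\ with a log-concave density and independent of the arrivals, then
\[
w_\infty\le_{\rm icx}w'_\infty\qquad\text{and}\qquad\mathbf W_\infty\le_{\rm st}\mathbf W'_\infty.
\]
\item[(iii)] If \eqref{eq:cond} fails, then $w_\infty\le_{\rm icx}w'_\infty$ fails for exponential service times and Poisson arrivals of a suitable rate.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Sufficiency follows from Theorem \ref{thm:path} by letting $j\to\infty$. If the condition fails, Theorem \ref{thm:path} provides a finite input that violates the inequality in question. Follow it by a gap longer than the sum of its service times, and repeat this pattern periodically with a uniform random phase. This input is stationary and ergodic, and both systems are empty at the start of each period. So the inequality fails with positive probability.

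(ii) The ordering of total workloads is the limit of Theorem \ref{thm:opt}(ii). By Theorem \ref{thm:opt}(i) and \eqref{eq:stoploss},
\[
\frac1n\sum_{i\le n}\E(w_i-a)^+\le\frac1n\sum_{i\le n}\E(w'_i-a)^+.
\]
By monotone convergence the two sides tend to $\E(w_\infty-a)^+$ and $\E(w'_\infty-a)^+$.

(iii) Let the service rate be $1$ and the arrival rate be $\lambda$. If $S<S'$, take $S<\lambda<S'$. By (ii), $\E w_\infty$ is at least its value in the overloaded M/M/$S$ queue, which is infinite. Again by (ii), $\E w'_\infty$ is at most its value in the cyclic system with $S'$ servers. This is finite, each line being a stable GI/M/1 queue.

If $d=S-k$ is less than $d'=S'-k'$, take $\lambda=1/2$. By (i), $w'_\infty$ is at most the stationary waiting time of $\SCS(d',0)$, the M/M/$d'$ queue. Hence
\[
\Prob(w'_\infty>t)\le e^{-(d'-\lambda)t}\le e^{-(d+1/2)t}.
\]
On the other hand, \eqref{eq:scs} gives $B_{S+1}\ge\sigma_1\wedge\dots\wedge\sigma_d$, so
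\[
\Prob(w_\infty>t)\ge\Prob(w_{S+1}>t)\ge e^{-dt}\,\E e^{-dT_{S+1}}.
\]
Thus $\E(w_\infty-a)^+>\E(w'_\infty-a)^+$ for large $a$.
\end{proof}

In particular, for exponential service times, \eqref{eq:cond} is necessary for Theorem \ref{thm:opt}(i) to hold for all arrival sequences. Under the distributional assumptions of (ii), writing $w_\infty^{S,k}$ for the stationary waiting time of $\SCS(S,k)$, we obtain
\begin{equation}\label{eq:chain}
w_\infty^{S,0}\le_{\rm icx}w_\infty^{S,1}\le_{\rm icx}\dots\le_{\rm icx}w_\infty^{S,S-1}.
\end{equation}
The comparison of the two ends of this chain is the classical bound of FCFS by the cyclic policy.

\section{Toward general service time distributions}\label{sec:general}

The example of Section \ref{subsub:ifr} rules out Theorem \ref{thm:opt} for general service laws, but it does not rule out \eqref{eq:chain}. One part of that chain needs no assumption on the law.

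\begin{proposition}
Let the service times be i.i.d.\ with any law $\mu$, and independent of the arrivals. For all $n\ge1$ and $a\ge0$, $\E\sum_{i\le n}(w_i-a)^+$ is no larger in $\SCS(S,k)$ than in $\SCS(S,S-1)$, both starting empty. Hence $w_\infty^{S,k}\le_{\rm icx}w_\infty^{S,S-1}$ for stationary ergodic arrivals.
\end{proposition}

\begin{proof}
Condition on the arrivals, and let $c(n,t)=\E\,C_B(n,t)$, which is $0$ for $n\le0$. If $t<T_n$, then $c(n,t)=c(n-1,t)+1$. If $t\ge T_n$, then \eqref{eq:scs} gives
\[
C_B(n,t)=\bigl(C_D(n-m,t)-r\bigr)^+\le C_D(n-S,t).
\]
As $\sigma_i$ is independent of $B_i$, it follows that $c(n,t)\le\int c(n-S,t-s)\,\mu(ds)$. In the cyclic system $r=0$ and this is an equality. By induction on $n$, $c(n,t)$ is at most its value in the cyclic system, for all real $t$. We conclude by \eqref{eq:stoploss}, and pass to the limit as in Theorem \ref{thm:steady}(ii).
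\end{proof}

We do not know whether the inequalities between intermediate turn-overs in \eqref{eq:chain} hold for every service law. By Section \ref{subsub:ifr}, a general proof of that chain cannot go through a stochastic ordering of the transient workloads or queue lengths.

\end{document}
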